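# Depth vs Width in Graph Neural Networks: A Proof by Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the depth–width lower bounds of Loukas for message-passing graph neural networks. The original proof translates a network into a distributed algorithm and then invokes lower bounds from six papers on distributed computing. Here the bounds come from one observation: two forward passes that agree on a few node states can be spliced into a third. The pigeonhole principle and five explicit constructions then yield the bounds for all the decision, optimization, and estimation problems considered, with no loss in the logarithmic factors. No result from distributed computing or communication complexity is used.

## 1 Introduction

How large must a graph neural network be to solve a given task? For message-passing networks whose nodes have identifiers, Loukas (2020a) gave a two-part answer. Without limits on depth $d$ and width $w$, such networks compute every computable function of a connected graph. For many basic problems, however, $dw$ must grow polynomially with the number of nodes $n$, whatever the training procedure.

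The second statement is the main result of that work, and Table 1 lists its cases. Most of its proof lies elsewhere. Loukas shows that a network can be simulated in the CONGEST model. The bounds themselves are imported from Das Sarma et al. (2012), Frischknecht et al. (2012), Ghaffari & Kuhn (2013), Drucker et al. (2014), Korhonen & Rybicki (2017), and Censor-Hillel et al. (2017), which rest in turn on communication complexity. We derive the bounds directly from the definition of a layer.

| problem | bound | diameter of the hard graphs |
|---|---|---|
| $k$-cycle detection, odd $k\ge5$ | $dw=\Omega(n/\log n)$ | $O(1)$ |
| $k$-cycle detection, even $k\ge4$ | $dw=\Omega(\sqrt n/\log n)$ | $O(1)$ |
| subgraph verification (eight predicates) | $d\sqrt w=\Omega(\sqrt n/\log n)$ | $O(\log n)$ |
| approximate min. spanning tree, min. cut, shortest path | $d\sqrt w=\Omega(\sqrt n/\log n)$ | $O(\log n)$ |
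| max. independent set, min. vertex cover, optimal coloring | $dw=\Omega(n^2/\log^2n)$ | $O(1)$ |
| diameter, exact or within a factor $3/2$ | $dw=\Omega(n/\log n)$ | $O(1)$ |
| girth within a factor $2-\varepsilon$ | $dw=\Omega(\sqrt n/\log n)$ | $O(1)$ |
| girth within a factor $2$ | $d=\Omega(n)$ | $\Theta(n)$ |

*Table 1: The bounds proved in this paper.*

### 1.1 Main results

**I. One splicing theorem.** Consider graphs $G(x,y)$ whose left end depends on $x$ and whose right end depends on $y$. Theorem 4.1 shows that a small network cannot tell the graphs with $x=y$ from those with $x\ne y$. Its proof is one pigeonhole step and one induction.

**II. The lower bounds.** Corollaries 4.1–4.5 imply the corollaries with the same numbers in Loukas (2020a), including the variants for constant diameter. Each follows from a family of graphs on which the correct answer reveals whether $x=y$.

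Section 3 also rederives the two simulation theorems of Loukas in a few lines. The lower bounds do not depend on them.

### 1.2 Discussion

The argument is simpler than the one obtained by joining the existing proofs, in four respects.

- *There are no intermediate models.* One statement replaces the passage to CONGEST, the two-party simulations for fixed and for moving cuts, and the communication lower bounds.
- *There are no reductions between problems.* One 2-regular subgraph and a variant of it settle eight verification problems and three optimization problems.
- *Solutions need not be aggregated.* Splicing controls the output of every node, so a network that finds a solution never has to be converted into one that computes its value.
- *Nodes are counted instead of edges.* A node shows the same state to all its neighbors, so dense connections among few nodes are cheap. This lets a plain list-coloring instance replace the 3-coloring gadget of Censor-Hillel et al. (2017). It also improves the exponent for odd constant diameters, for example from $1/4$ to $1/3$ at diameter three.

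**Relation to previous impossibility results.** Splicing is the classical fooling-set argument for equality (see Kushilevitz & Nisan, 1997), applied to node states. The shrinking regions in its proof come from Peleg & Rubinovich (2000) and Das Sarma et al. (2012); see Haeupler et al. (2021) for their general form as *moving cuts*. Equality was used for spanning-tree problems by Das Sarma et al., by Kor et al. (2013), and in a short exposition in lecture notes (MPI, 2020). For neural networks, Loukas (2020b) bounded communication across edge cuts, and Rohatgi et al. (2024) counted the states of bottleneck nodes. Those two papers treat other tasks.

The constructions also have predecessors.

- The cycle graphs put those of Frischknecht et al. (2012), Drucker et al. (2014), and Korhonen & Rybicki (2017) under one template.
- The grid modifies the graph of Elkin (2006). Encodings of equality by Hamiltonian cycles appear in Das Sarma et al. (2012) and Elkin et al. (2014).
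- The independent-set graph is essentially that of Censor-Hillel et al. (2017), which uses the bit gadget of Abboud et al. (2016). We describe it as a conflict graph in the manner of Feige et al. (1996).
- The coloring graph combines that encoding with colors indexed by variables, as in Karp (1972).
- The hardness of distinguishing diameter three from five is due to Grossman et al. (2020).

**Limitations.** As in Loukas (2020a), networks are deterministic and bounds are worst-case. Many of the CONGEST theorems above also cover randomized algorithms, which we do not treat.

For girth, Loukas states the factor $2$ without restricting the diameter, whereas the small-diameter theorem he cites has the factor $2-\varepsilon$. We prove both statements. We do not claim the factor exactly $2$ on graphs of constant diameter.

**Notation.** Graphs are simple, undirected, and connected, with node identifiers $1,\dots,n$. The diameter is $\delta_G$, and $\mathcal N^*(v)$ consists of $v$ and its neighbors. Logarithms are binary and $n$ is sufficiently large.

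## 2 The computational model

We use the message-passing model of Gilmer et al. (2017) as formalized by Loukas (2020a). The initial state $\sigma_v^{0}$ of node $v$ is its attribute, and edges carry attributes $a_{v\leftarrow u}$. Layer $\ell=1,\dots,d$ computes

$$
\sigma_v^{\ell}=\mathrm{Up}_\ell\Big(\sum_{u\in\mathcal N^*(v)}\mathrm{Msg}_\ell\big(\sigma_v^{\ell-1},\sigma_u^{\ell-1},v,u,a_{v\leftarrow u}\big)\Big).
$$

The output of $v$ is $\sigma_v^d$, and there is no readout. The lower bounds use only the fact that $\sigma_v^\ell$ is a function of the *view*

$$
\Big(v,\ \big\{(u,\sigma_u^{\ell-1},a_{v\leftarrow u}):u\in\mathcal N^*(v)\big\}\Big).
$$

**Depth and width.** The depth is $d\ge1$. In a network of width $w$, a state has at most $w$ coordinates of $p=\Theta(\log n)$ bits each. We write $b=wp$ for the number of bits in a state. Messages may have any dimension, and the network may depend on $n$.

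## 3 Universality and distributed models

The connection to distributed computing follows from a converse to the observation above.

**Proposition 3.1.** *If $\mathrm{Msg}_\ell$ and $\mathrm{Up}_\ell$ range over all computable functions, the layers are exactly the computable functions of the view. Consequently:*

1. *Networks of unbounded width and LOCAL algorithms simulate each other, with one layer per round.*
2. *With unbounded width and $\delta_G+1$ layers, every node can compute any computable function of the attributed graph.*
3. *A problem that needs $r$ rounds in CONGEST with $B$-bit messages needs depth $r$ whenever $wp+\lceil\log n\rceil\le B$.*

These are Theorem 3.1, Corollary 3.1, and Theorem 4.1 of Loukas (2020a), with two counts adjusted by one. Part 3 excludes depths below $r$, as the original proof does. In part 2, the last layer reveals edges whose ends are both at distance $\delta_G$; it can be dropped if node attributes list the incident edges.

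## 4 Impossibility results in terms of depth and width

A *family* consists of attributed graphs $G(x,y)$, where $x$ and $y$ range over a finite set $X$. All of them have the same nodes and node attributes. Each node has a *position* $\pi(v)\in\{0,\dots,L\}$, where $L\ge1$, and:

- the edges within position $0$, with their attributes, depend only on $x$;
- the edges within position $L$, with their attributes, depend only on $y$;
- all other edges and their attributes are fixed.

A *shortcut* is an edge whose ends differ in position by at least two. For $0\le j<L$, let $S_j$ be the set of endpoints of shortcuts $uv$ with $\pi(u)\le j<\pi(v)$. Let $c\ge1$ be an upper bound on every $|S_j|$.

**Theorem 4.1 (Splicing).** *If $2d\le L$ and $2cdb<\log|X|$, then there are $x\ne y$ such that every node has the same unordered pair of outputs on $G(x,y),G(y,x)$ as on $G(x,x),G(y,y)$.*

Declare some outputs of each node to be *alarms*. A network *separates* the family if the event "some node raises an alarm" occurs exactly when $x=y$, or exactly when $x\ne y$. This is incompatible with the conclusion of Theorem 4.1, so a separating network satisfies

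$$
d\ \ge\ \min\Big\{\frac{L+1}{2},\ \frac{\log|X|}{2cb}\Big\}.\tag{1}
$$

A family is *two-sided* if it uses only position $0$ (left) and position $L$ (right). We may then take $L=2d$, and $c$ bounds the number of endpoints of left–right edges. The first hypothesis of the theorem holds automatically, and (1) becomes

$$
2cdb\ \ge\ \log|X|.\tag{2}
$$

Each corollary below concerns networks that are correct on all $n$-node graphs in the stated class.

### 4.1 Decision problems

Here every node outputs a truth value, and the verdict is their conjunction. The bounds hold for a property and for its negation. They also hold if all nodes must agree. In each case the alarm is the output *false*.

**Subgraph detection.** The first task is to decide whether $G$ contains a cycle of a fixed length $k$.

**Corollary 4.1.** *On graphs of diameter $O(k)$, detecting a $k$-cycle requires $dw=\Omega(\sqrt n/\log n)$ for even $k\ge4$, and $dw=\Omega(n/\log n)$ for odd $k\ge5$.*

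**Subgraph verification.** Next, suppose that the edge attributes mark a subgraph of $G$.

**Corollary 4.2.** *Consider verifying any one of the following: that the marked subgraph is connected, contains a cycle, is a spanning tree, is bipartite, is a cut, is an $s$–$t$ cut, is a Hamiltonian cycle, or is a simple path. On graphs of diameter $O(\log n)$, this requires*

$$
d=\Omega\Big(\sqrt{\frac{n}{w\log^2n}}\Big).
$$

*On graphs of diameter at most a fixed $D\ge3$, it requires*

$$
d=\Omega\Big(\Big(\frac{n}{w\log n}\Big)^{\gamma}\Big),\qquad
\gamma=\begin{cases}\frac12-\frac1{2(D-1)}&D\text{ even},\\[2pt] \frac12-\frac1{2D}&D\text{ odd}.\end{cases}
$$

*The diameter $\delta_G$ of the hard graphs may be added inside either $\Omega(\cdot)$.*

### 4.2 Optimization problems

**Polynomial-time problems.** When a solution is a set of edges, the membership of an edge may be any function of its attribute and of the identifiers and outputs of its ends.

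**Corollary 4.3.** *For every fixed $\alpha\ge1$, both bounds of Corollary 4.2 hold for $\alpha$-approximating the minimum spanning tree, the minimum cut, or the shortest $s$–$t$ path. The network may return either a solution or an estimate of the optimal weight. In the first bound, the diameter can be taken to be $\Theta(\log n)$.*

**NP-hard problems.** Now each node outputs a membership bit, or a color label of $O(\log n)$ bits.

**Corollary 4.4.** *Finding a maximum independent set, a minimum vertex cover, or an optimal coloring requires $dw=\Omega(n^2/\log^2n)$.*

### 4.3 Estimation problems

An $\alpha$-approximation of a quantity $z$ is a number in $[z,\alpha z]$; the convention $[z/\alpha,z]$ differs only by scaling. We need only assume that one designated node outputs it.

**Corollary 4.5.** *Fix $\alpha\ge1$.*

1. *If $\alpha<5/3$, then $\alpha$-approximating the diameter requires $dw=\Omega(n/\log n)$, on graphs of constant diameter.*
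2. *If $\alpha<2$, then $\alpha$-approximating the girth requires $dw=\Omega(\sqrt n/\log n)$, on graphs of constant diameter.*
3. *For every $\alpha$, approximating the girth within a factor $\alpha$ on all graphs requires $d=\Omega(n)$.*

In all three cases $d=\Omega(\delta_G)$ on the hard graphs, so the additive term $\delta_G$ of the original statement is included.

## 5 Conclusion

The depth–width bounds use two properties of a message-passing network: its updates are local, and its states are short. Short states force two inputs to agree at the ends of the relevant shortcuts. Locality then allows the two forward passes to be spliced. For each problem, it remains only to exhibit graphs whose answer changes under splicing.

## A Definitions

- A *cut* is a set of edges whose removal disconnects $G$. It is an *$s$–$t$ cut* if the removal separates the given nodes $s$ and $t$.
- An *optimal coloring*, called a perfect coloring by Loukas, is a proper coloring with the fewest colors.
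- The *girth* is the least length of a cycle.
- An *$\alpha$-approximate solution* of a minimization problem is a feasible solution whose weight is at most $\alpha$ times the optimum.
- In a round of *LOCAL*, each node sends messages computed from its state and identifier. It then computes a new state from these, its incident edge attributes, and the messages received. *CONGEST* also limits each message to $B$ bits.

## B Deferred proofs

In every two-sided family below, $X$ consists of the $\lfloor q/2\rfloor$-element subsets of a *ground set* of size $q$. Thus $|X|\ge2^q/(q+1)$, so $\log|X|=\Omega(q)$. If $x\ne y$, then both $x\setminus y$ and $y\setminus x$ are nonempty.

### B.1 Proof of Proposition 3.1

A layer is a function of the view by definition. Conversely, reserve a block of message coordinates for each identifier. Let $\mathrm{Msg}_\ell$ write a nonzero code for $(v,\sigma_u^{\ell-1},a_{v\leftarrow u})$ in block $u$ and zeros elsewhere. The sum then lists the view, and $\mathrm{Up}_\ell$ can apply any computable function to it.

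A round of LOCAL also computes a function of the view. It can compute any such computable function, because the view is delivered when each node sends its state and identifier. This proves part 1. Those messages have $wp+\lceil\log n\rceil$ bits, which proves part 3.

For part 2, let each node store its whole view. After $\ell$ layers, it knows all nodes within distance $\ell-1$, their incident edges, and the attributes of both. ∎

### B.2 Proof of Theorem 4.1

Write $\sigma_v^\ell(x,y)$ for the states on $G(x,y)$. The *record* of $x$ is the list of states

$$
\sigma_u^\ell(x,x),\qquad 0\le\ell<d,\quad u\in S_\ell\cup S_{L-1-\ell}.
$$

It has at most $2cdb$ bits, so some $x\ne y$ have the same record. We claim that, for $0\le\ell\le d$,

$$
\sigma_v^\ell(x,y)=\sigma_v^\ell(x,x)\ \text{ if }\pi(v)\le L-\ell,
\qquad
\sigma_v^\ell(x,y)=\sigma_v^\ell(y,y)\ \text{ if }\pi(v)\ge\ell.\tag{3}
$$

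For $\ell=0$ this holds because the node attributes are fixed. Assume it for some $\ell<d$, and let $\pi(v)\le L-1-\ell$. Since $v$ is not at position $L$, it has the same attributed edges in $G(x,y)$ and $G(x,x)$. Consider $u\in\mathcal N^*(v)$.

- If $\pi(u)\le L-\ell$, then $\sigma_u^\ell(x,y)=\sigma_u^\ell(x,x)$ by induction.
- Otherwise $uv$ is a shortcut, $u\in S_{L-1-\ell}$, and $\pi(u)>L-\ell\ge\ell$. Induction and the common record give $\sigma_u^\ell(x,y)=\sigma_u^\ell(y,y)=\sigma_u^\ell(x,x)$.

So $v$ has the same view in both runs, and hence the same next state. The second half of (3) is the mirror image, with $S_\ell$ in place of $S_{L-1-\ell}$.

Statement (3) also holds with $x$ and $y$ exchanged. Since $2d\le L$, every node satisfies $\pi(v)\le L-d$ or $\pi(v)\ge d$. In the first case, its outputs on $G(x,y),G(y,x)$ are those on $G(x,x),G(y,y)$. In the second case, they are the same two outputs in the opposite order. ∎

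### B.3 Proof of Corollary 4.1

Let $F$ be a bipartite graph with parts $P,Q$, to be chosen below, and take $E(F)$ as the ground set. Put $a=k/2-1$ if $k$ is even and $a=1$ if $k$ is odd.

Take a left and a right copy of $V(F)$. Join the two copies of each vertex by a path, called a *rung*, of length $k-2a-1$ for vertices of $P$ and length $1$ for vertices of $Q$. On each side, join the ends of each $e\in E(F)$ by a path of length $a$, called a *beam*. Delete the first edge of the left beam if $e\notin x$, and the first edge of the right beam if $e\in y$.

Finally, join a new *hub* to each left copy by a separate path of length $k$, and attach leaves to the hub until there are $n$ nodes. These nodes and the inner nodes of rungs count as left nodes. The graph is connected, has diameter $O(k)$, and allows $c=2|V(F)|$.

If $x\ne y$, the two beams of an edge in $x\setminus y$ and the rungs at its ends form a $k$-cycle.

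If $x=y$, each edge of $F$ has exactly one intact beam. A cycle through the hub has length greater than $2k$. Any other cycle becomes a nonempty closed trail in $F$ when the rungs are contracted. It therefore uses an even number of beams, and at least $\operatorname{girth}(F)$ of them. We choose $F$ so that its length cannot be $k$.

- **Even $k\ge6$.** Take $F=K_{m,m}$ with $m=\Theta(\sqrt n)$. The cycle has length at least $4a=2k-4>k$.
- **$k=4$.** Take a prime $m=\Theta(\sqrt n)$, using Bertrand's postulate. Let $F$ be the incidence graph of the points and nonvertical lines of $\mathbb F_m^2$. It has $2m^2$ vertices and $m^3$ edges. Two points lie on at most one line, so the cycle has length at least $6$.
- **Odd $k\ge5$.** Take $F=K_{m,m}$ with $m=\Theta(n)$. The $P$-rungs have even length $k-3$, so an odd cycle uses an odd number of $Q$-rungs. It changes sides an even number of times, so it also uses a $P$-rung. Its length is at least $4+1+(k-3)>k$.

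Before padding there are $O(k|V(F)|+(a-1)|E(F)|)$ nodes, so these choices of $m$ fit. A network that detects $k$-cycles separates the family. By (2), $db=\Omega(|E(F)|/|V(F)|)=\Omega(m)$. ∎

### B.4 Proofs of Corollaries 4.2 and 4.3

**The grid.** Let $h\ge1$ and $\Delta\ge2$ be integers with

$$
h\,\Delta^{2h+1}\,b\le n.\tag{4}
$$

Put $N=\Delta^h$, $L=N-1$, $q=\lfloor n/(5N)\rfloor$, and $X=\{0,1\}^q$. By (4) and $b\ge2$, we have $q\ge h\Delta Nb/10$.

For each $i\in\mathbb Z_q$, take four paths $R_i,M_i,Z_i^0,Z_i^1$, called *rows*. Each has one node at each position $0,\dots,L$, in order. Prolong each $M_i$ by one more node at position $0$. Prolong $R_0$ in the same way until there are $n$ nodes. Make the nodes at each position a clique.

Choose a node $u_j$ at each position $j$. For each $e=0,\dots,h-1$, divide the positions into consecutive intervals of length $\Delta^{e+1}$. Within each interval, make the $\Delta$ nodes $u_j$ with $\Delta^e\mid j$ a clique.

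For each $e$, at most one of these cliques spans a given gap $j,j+1$. We can therefore take $c=h\Delta$. A node at position $j$ reaches $u_j$ in at most one step. It then reaches the single clique with $e=h-1$ in at most $h-1$ further steps, by rounding $j$ down to multiples of $\Delta,\dots,\Delta^{h-1}$. So the diameter is at most $2h+1$.

Only edge attributes will depend on $x$ and $y$. By (1), a separating network has

$$
d\ge N/20.\tag{5}
$$

**The marked subgraphs.** Let $H$ consist of all rows and, for each $i$, the following edges between their ends:

$$
\text{left ends: }\ R_i\sim Z_i^{x_i},\quad M_i\sim Z_i^{1-x_i};
\qquad
\text{right ends: }\ M_i\sim Z_i^{y_i},\quad R_{i+1}\sim Z_i^{1-y_i}.
$$

Every node has degree two in $H$. If $x_i=y_i$, then $H$ traverses $R_i,Z_i^{x_i},M_i,Z_i^{1-x_i},R_{i+1}$ in turn. If $x_i\ne y_i$, then $M_i$ and $Z_i^{y_i}$ form a separate cycle of length $2N+1$. Thus *$H$ is a Hamiltonian cycle if $x=y$, and otherwise it is disconnected and has an odd cycle avoiding $R_0$.*

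Fix an edge $f$ of $R_0$, and let $s,t$ be the left and right ends of $R_0$. Let $K$ consist of all row edges except $f$, the edges $R_i\sim Z_i^{x_i}$ between left ends, and the edges $R_{i+1}\sim Z_i^{y_i}$ between right ends. The route from $s$ along $Z_0^{x_0},R_1,Z_1^{x_1},\dots$ stops at the first $i$ with $x_i\ne y_i$, and reaches $t$ if there is none. Thus *$K$ connects $s$ to $t$ exactly when $x=y$.*

**Verification.** Each of the following statements is equivalent to $x=y$:

- $H$ is a Hamiltonian cycle;
- $H-f$ is connected (likewise: acyclic, a spanning tree, bipartite, a simple path);
- the edges outside $H$ do not form a cut;
- the edges outside $K$ do not form an $s$–$t$ cut.

So a network for any of the eight predicates separates the family with the corresponding subgraph marked, and (5) applies.

**Optimization.** Fix an integer $W>\alpha n^2$. Give *heavy* edges weight $W$ and all other edges weight $1$. The heavy edges are:

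- those outside $H$, for the spanning tree;
- those outside $K$, for the shortest path;
- those in $H$, for the minimum cut.

A solution without heavy edges exists exactly when $x=y$ in the first two problems, and exactly when $x\ne y$ in the third. Such a solution weighs less than $n^2$. When one exists, every $\alpha$-approximate solution therefore avoids heavy edges.

With one more layer, each node can raise an alarm if an incident heavy edge is selected. This separates the family, so $2d\ge d+1\ge N/20$. If the network returns an estimate of the weight, the alarm is an estimate of at least $W$.

**Parameters.** In every case $d=\Omega(N)$. Since $\delta_G\le2h+1=O(N)$, also $d=\Omega(N+\delta_G)$.

- For $\Delta=2$, the largest $h$ satisfying (4) has $h\le\log n$ and gives $N=\Omega\big(\sqrt{n/(b\log n)}\big)$.
- For $h=\lfloor(D-1)/2\rfloor$, the largest $\Delta$ satisfying (4) gives $N=\Omega\big((n/b)^{h/(2h+1)}\big)$, and $h/(2h+1)=\gamma$.

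If (4) cannot be met, then $n/b=O(1)$ and the bounds follow from $d\ge1$. Substituting $b=\Theta(w\log n)$ gives the stated forms.

To obtain diameter $\Theta(\log n)$ in Corollary 4.3, reserve $\lceil\log n\rceil$ nodes for a path hanging from $u_0$. Place them at position $0$ and add the path to $H$. This does not affect whether $H$ is connected. ∎

### B.5 Proof of Corollary 4.4

Let $h$ be the largest integer with $2^{h+2}+12h+2\le n$. The ground set is $\{0,1\}^{2h}$, so $\log|X|=\Omega(n^2)$. The left side *allows* the strings in $x$, and the right side allows the strings outside $y$. Some string is allowed on both sides exactly when $x\ne y$.

A *literal* assigns a value to one coordinate. A *half* assigns values to the first $h$ coordinates or to the last $h$. In both constructions, each side has a node for every half. A first half and a second half on the same side are adjacent when that side does not allow their union.

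**Independent set and vertex cover.** Give each side a node for every literal. Join contradictory nodes on the same side, and join contradictory literals on opposite sides. On each side, the nodes assigning a given set of coordinates form a clique. These $4h+4$ cliques partition the graph.

Suppose an independent set meets all of them. Its left literals spell a string $z$, and its right literals must spell $z$ too. Its halves must be the halves of $z$, so both sides allow $z$. Conversely, the literals and halves of a string allowed on both sides form such a set. Hence the independence number is $4h+4$ if $x\ne y$, and is smaller if $x=y$. The minimum size of a vertex cover is $n$ minus this number.

The graph is connected, since the left side disallows some string. To reach $n$ nodes, replace one half node by a clique of copies. This preserves the independence number.

**Coloring.** Start again from the half nodes and the edges for disallowed strings. Name $\kappa=4h+1$ colors by the literals and an extra symbol $*$.

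Give each side a *palette* with one node per color. The left palette is a clique, and each right palette node is adjacent to the left palette nodes of all other colors. In a $\kappa$-coloring, after renaming, every palette node has its own color. We restrict any other node to a *list* of colors by joining it to the palette nodes on its side that are outside the list.

For each coordinate, add two adjacent *variable nodes*, one on each side, whose list is the two literals of that coordinate. The left variable nodes then spell a string $z$, and the right ones take the opposite literals. Join every half node to all variable nodes on its side. The list of a left half consists of $*$ and its literals. The list of a right half consists of $*$ and the opposites of its literals.

A half node has a literal available exactly when it disagrees with $z$. The halves of $z$ are thus forced to $*$ on both sides, so both sides must allow $z$. Conversely, if both sides allow $z$, color its halves $*$ and give every other half an available literal. This is proper, because the lists of a first and a second half share only $*$. Hence the chromatic number is $\kappa$ if $x\ne y$, and is larger if $x=y$.

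The graph is connected through the palettes. Pad it to $n$ nodes with leaves on the left.

**Counting.** Both families are two-sided with $c=O(\log n)$. There are only $2^{O(n\log n)}$ possible output vectors. So the network returns one and the same vector on $G(x,x)$ for all $x$ in some $X'\subseteq X$ with $\log|X'|=\Omega(n^2)$.

If $2cdb<\log|X'|$, Theorem 4.1 applied to $X'$ shows that it also returns this vector on some $G(x,y)$ with $x\ne y$. This is impossible, since the optimal values differ. Therefore $dw=\Omega(n^2/\log^2n)$. ∎

### B.6 Proof of Corollary 4.5

**Diameter.** Let $P,Q$ be disjoint sets of size $\lfloor n/8\rfloor$, and take $P\times Q$ as the ground set. Partition the nodes into cliques $B_i$, for $i\in P\cup Q$, each with four distinct named nodes $f_i,g_i,l_i,r_i$. Make $\{g_i:i\in P\}$ a clique, and likewise $\{g_i:i\in Q\}$. For $(i,j)\in P\times Q$, add the edge $l_il_j$ if $(i,j)\in x$, and add $r_ir_j$ if $(i,j)\notin y$. The nodes $r_i$ form the right side, and we take $c=n$. Since $x$ is nonempty, the graph is connected and has constant diameter.

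If $x=y$, every two of the cliques $B_i$ are joined by an edge, so the diameter is at most $3$.

If $x\ne y$, choose $(i,j)\in y\setminus x$. No edge joins $B_i$ to $B_j$. No node of a third clique is adjacent to both, because its neighbors outside its own clique are indexed entirely by $P$ or entirely by $Q$. So $B_i$ and $B_j$ are at distance at least $3$. The nodes $f_i$ and $f_j$ have neighbors only in their own cliques, so they are at distance at least $5$.

Since $3\alpha<5$, the alarm "estimate at least $5$" separates the family. By (2), $db=\Omega(n)$.

**Girth for $\alpha<2$.** Use the family of Section B.3, with a fixed even $k\ge6$ such that $\alpha k<2k-4$. The girth is at most $k$ if $x\ne y$ and at least $2k-4$ if $x=y$. The alarm "estimate at least $2k-4$" separates the family, so $db=\Omega(\sqrt n)$.

**Girth for arbitrary $\alpha$.** Take an $n$-cycle, and add a chord between the two neighbors of a node farthest from the designated node. The girth falls from $n$ to $3$, so the estimate must change once $n>3\alpha$. An output depends only on edges incident to nodes within distance $d-1$, and both ends of the chord are at distance at least $\lfloor n/2\rfloor-1$. Hence $d\ge\lfloor n/2\rfloor$. ∎
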